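# The Price of Geometry: Near-Optimal Query Bounds for Fixed Points and Performative Stability in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Retraining and value iteration both seek a fixed point of a map that is expensive to evaluate. For nonexpansive maps in the Euclidean norm, or in the maximum norm on a cube, $O(d\log(1/\varepsilon))$ evaluations find an $\varepsilon$-fixed point. We determine the worst-case cost over all known norms and compact convex domains, up to a factor polylogarithmic in the dimension $d$. A deterministic algorithm always succeeds with $O(d^2\log(1/\varepsilon))$ evaluations. Conversely, for $\varepsilon\le d^{-5}$, randomized algorithms need $\Omega(d^2\log(1/\varepsilon)/\log^3 d)$ evaluations, even in the maximum norm on a cube cut by one half-space. For block maximum norms on product domains, one factor of $d$ in the upper bound falls to the largest block dimension. As a result, interacting learners can be stabilized with a number of deployments polynomial in $d$ and $\log(1/\varepsilon)$ whenever their unknown sensitivity matrix has spectral radius at most one.

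## 1 Introduction

Learning procedures often stop when an update leaves the model unchanged. A value function solves its Bellman equation when a backup returns it. A predictor is performatively stable when retraining on the data it induces returns the same predictor. In the second example, each update requires a deployment, so the number of updates is the natural cost.

Iterating a $(1-\gamma)$-contraction takes about $\gamma^{-1}\log(1/\varepsilon)$ updates. At $\gamma=0$, anchored iteration takes $O(1/\varepsilon)$. Localization methods depend only logarithmically on the accuracy, but existing ones rely on special norms.

How many evaluations are needed when the norm and the convex domain are arbitrary? Anagnostides et al. [1, Section 3.2] raise the complexity of performative stability in general norms and give a bound linear in $1/\varepsilon$. We study the query version of the underlying fixed-point problem.

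The answer is $d^2\log(1/\varepsilon)$, up to a factor of $\log^3 d$. For the upper bound, we treat each possible fixed point as a voter who prefers nearby points. Some query cannot be outvoted by an overwhelming majority, so every answer eliminates many voters. For the lower bound, a budget constraint lets the map raise almost every coordinate while disclosing very little about its fixed point.

**Contributions.** First, we give an $O(d^2\log(1/\varepsilon))$ query bound for every norm and compact convex domain (Theorem 6). Second, we refine it for interacting agents, without knowledge of their interaction network (Theorem 7). Third, we prove a nearly matching lower bound for globally nonexpansive maps (Theorem 8). Adding one linear constraint to the cube therefore raises the maximum-norm query complexity from at most linear to nearly quadratic in $d$.

## 2 Related Work

Our problem comes from performative prediction, and the closest results concern fixed-point computation. The main tool for the upper bound comes from social choice.

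**Performative prediction.** Perdomo et al. [2] introduced performative stability and proved convergence of contractive retraining. Anagnostides et al. [1] showed hardness just above the contraction threshold. Farina and Perdomo [3] find stable *mixtures* with few deployments, whereas we seek a single model. Mahrous and Di Pietro [4] bound multi-agent retraining by a nonnegative matrix $\Gamma$ and obtain contraction in a weighted maximum norm when $\rho(\Gamma)<1$. Theorem 7 uses their sensitivity bound and this weighting technique. It also covers $\rho(\Gamma)=1$, where their convergence guarantee ends.

**Query complexity of fixed points.** Huang, Khachiyan and Sikorski [5] obtained $O(d\log(1/\varepsilon))$ queries in the Euclidean norm. Chen, Li and Yannakakis [6, 7] obtained the same order for the maximum norm on a cube. Haslebacher, Lill, Schnider and Weber [8] proved an $\ell_p$ centerpoint theorem and deduced $O(d^2\log(1/\varepsilon))$ queries for $\ell_p$ norms on a cube. The eliminate-and-repeat scheme we use is that of [6, 8]. We remove the restrictions on the norm and the domain.

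Recent work achieves polynomial *time* for even $p$ and related polynomial potentials [9], for $p=\infty$ (see the account in [10]), and for every fixed $p$ [11]. Lower bounds for $\ell_p$ maps of the cube are studied in [12]. Our maximum-norm lower bound cannot hold on the cube, where the linear upper bound applies.

**Voting and extension theorems.** Greenberg [13] proved that convex preferences in dimension $d$ admit an alternative that no majority larger than $d/(d+1)$ can defeat. This is the one-block case of Theorem 3. We prove the block version using the equilibrium argument of Gale and Mas-Colell [14]. The lower bound uses McShane's formula for Lipschitz extension [15] and the familiar device of hiding information in successive stages.

## 3 Model

The domain is $K=K_1\times\cdots\times K_k$, where $K_j\subset\mathbb R^{d_j}$ carries an arbitrary norm $\|\cdot\|_j$. Put $d=\sum_jd_j$ and $m=\max_jd_j$. For positive weights $w$, write
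$$\|x\|=\max_j\|x_j\|_j,\qquad \|x\|_w=\max_j\|x_j\|_j/w_j .$$
The case $k=1$ already includes every norm.

An algorithm knows $K$ and the norms. It accesses $f:K\to K$ by submitting $x\in K$ and receiving $f(x)$ exactly. Only these queries are counted.

**Definition 1 (Approximate fixed point).** A point $x\in K$ is an *$\varepsilon$-fixed point* if $\|f(x)-x\|\le\varepsilon$.

**Main assumptions.** We take $0<\varepsilon\le1/2$ and impose two conditions.

**Assumption 1 (Convex domains).** Each $K_j$ is nonempty, compact and convex, with diameter at most one.

**Assumption 2 (Bounded feedback).** There is a nonnegative matrix $\Gamma$ with spectral radius $\rho(\Gamma)\le1$ such that
$$\|f_j(x)-f_j(x')\|_j\le\sum_l\Gamma_{jl}\|x_l-x_l'\|_l\qquad\text{for all }j,x,x'.$$

The algorithm does not know $\Gamma$. For $k=1$, Assumption 2 says exactly that $f$ is nonexpansive.

**Retraining.** Let $\mathcal R_j(u;x)$ be agent $j$'s risk at $u\in K_j$ under the data induced by deployment $x$. Suppose it is differentiable and $\mu_j$-strongly convex in $u$ with respect to $\|\cdot\|_j$. Suppose also that replacing $x$ by $x'$ changes its gradient by at most $\sum_la_{jl}\|x_l-x'_l\|_l$ in the dual norm.

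Let $u=f_j(x)$ and $u'=f_j(x')$ be the risk minimizers. Strong convexity and the two optimality conditions give
$$\mu_j\|u-u'\|_j^2\le\langle\nabla\mathcal R_j(u;x)-\nabla\mathcal R_j(u';x),u-u'\rangle\le\langle\nabla\mathcal R_j(u';x')-\nabla\mathcal R_j(u';x),u-u'\rangle .$$
Thus the inequality in Assumption 2 holds with $\Gamma_{jl}=a_{jl}/\mu_j$. This is the bound of [4], with constraints and general norms allowed. A query is one deployment followed by retraining, and fixed points are performatively stable profiles.

## 4 The Reduction: From Fixed Points to Voting

A contraction moves every other point closer to its fixed point. A candidate location can therefore be rejected when an answer fails to approach it. We need a query at which every possible answer rejects many candidates.

**Definition 2 (Score).** A *score* is a function $\phi(x)=\max_j\phi_j(x_j)$, where each $\phi_j:K_j\to\mathbb R$ is continuous and quasiconvex.

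**Theorem 3 (Block voting).** Under Assumption 1, for every finite nonempty family of scores $(\phi_h)_{h\in\mathcal H}$, there is $x\in K$ such that
$$\big|\{h:\phi_h(y)\ge\phi_h(x)\}\big|\ge\frac{|\mathcal H|}{m+1}\qquad\text{for every }y\in K .$$

*Proof.* Let $\Delta$ be the set of nonnegative arrays $(p_{hj})$ with $\sum_jp_{hj}=1$ for each $h$. A state $s=(p,x)\in\Delta\times K$ has components $s_0=p$ and $s_j=x_j$.

At this state, call $p'\in\Delta$ an *improvement* of component $0$ if
$$\sum_{h,j}(p'_{hj}-p_{hj})\phi_{hj}(x_j)>0 .$$
Call $y_j\in K_j$ an improvement of component $j\ge1$ if
$$\sum_hp_{hj}\mathbf 1\{\phi_{hj}(y_j)\ge\phi_{hj}(x_j)\}<\frac1{m+1}\sum_hp_{hj}. \tag{1}$$
The states at which a given point is an improvement form a relatively open set, since the left side of (1) is upper semicontinuous.

No component lies in the convex hull of its improvements. For component $0$, this follows from linearity. For $j\ge1$, Carathéodory's theorem would express $x_j$ using at most $m+1$ improvements. Summing (1) over them shows that some $\phi_{hj}$ is strictly smaller at all of them than at $x_j$. This contradicts quasiconvexity.

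Suppose every state admits an improvement. By compactness, finitely many points $y^a$, for components $j_a$, suffice. Take a partition of unity $(\psi_a)$ subordinate to the corresponding open sets. Let $s[a]$ be $s$ with component $j_a$ replaced by $y^a$.

By Brouwer's theorem, the continuous self-map $s\mapsto\sum_a\psi_a(s)s[a]$ has a fixed point. At that point, any component receiving positive weight is a convex combination of its improvements, a contradiction.

Hence some state $(p,x)$ admits no improvement. There, $p_{hj}>0$ implies $\phi_{hj}(x_j)=\phi_h(x)$. For every $y\in K$, it follows that
$$\sum_h\mathbf 1\{\phi_h(y)\ge\phi_h(x)\}\ge\sum_{h,j}p_{hj}\mathbf 1\{\phi_{hj}(y_j)\ge\phi_{hj}(x_j)\}\ge\frac{|\mathcal H|}{m+1}.\qquad\square$$

**Corollary 4 (Elimination).** Let $g:K\to K$ and $r>0$. Suppose a known finite family $\mathcal H$ contains a score $\phi$ with $\phi(g(x))<\phi(x)$ whenever $\|g(x)-x\|>r$. Then an $r$-fixed point can be found with at most $1+(m+1)\ln|\mathcal H|$ queries.

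*Proof.* Query the point given by Theorem 3 for the surviving scores. Stop if its residual is at most $r$. Otherwise delete every score that did not strictly decrease. The score $\phi$ always survives, so after $t$ unsuccessful queries, $1\le|\mathcal H|e^{-t/(m+1)}$. $\square$

## 5 Upper Bounds: Every Norm and Every Network

We take the scores to be distances to the points of a net. Unknown weights can be included among the candidates at little cost.

**Proposition 5 (Unknown weights).** Let Assumption 1 hold, and let $\gamma,r\in(0,1]$. Suppose $g:K\to K$ is a $(1-\gamma)$-contraction in $\|\cdot\|_w$ for an unknown $w\in\{1,\dots,W\}^k$. Given $W,\gamma,r$, one can find an $r$-fixed point using at most
$$1+(m+1)\Big(d\ln\frac{12W}{\gamma r}+k\ln W\Big)$$
queries.

*Proof.* Put $\delta=\gamma r/(4W)$. The volume bound gives a $\delta$-net of $(K,\|\cdot\|)$ of size at most $(3/\delta)^d$. Use all scores $x\mapsto\|x-z'\|_{w'}$, with $z'$ in the net and $w'\in\{1,\dots,W\}^k$.

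Let $z$ be the fixed point of $g$, and choose a net point $z'$ with $\|z-z'\|_w\le\delta$. If $\|g(x)-x\|>r$, then
$$2\|x-z\|_w\ge\|g(x)-x\|_w>r/W .$$
Thus $\gamma\|x-z\|_w>2\delta$, and
$$\|g(x)-z'\|_w\le(1-\gamma)\|x-z\|_w+\delta<\|x-z\|_w-\delta\le\|x-z'\|_w .$$
Corollary 4 applies. $\square$

**Theorem 6 (Every norm).** Fix any norm on $\mathbb R^d$ and any nonempty compact convex set $K$ of diameter at most one. A deterministic algorithm finds an $\varepsilon$-fixed point of every nonexpansive $f:K\to K$ with at most
$$1+d(d+1)\ln(48/\varepsilon^2)$$
queries.

*Proof.* Fix $x^0\in K$ and put $g=(1-\varepsilon/2)f+(\varepsilon/2)x^0$. This is a $(1-\varepsilon/2)$-contraction, uniformly within $\varepsilon/2$ of $f$. Apply Proposition 5 with $k=W=1$ and $\gamma=r=\varepsilon/2$. $\square$

With several agents, the norm in which feedback contracts depends on the unknown network. The algorithm searches over that norm and the fixed point together.

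**Theorem 7 (Unknown network).** Under Assumptions 1 and 2, put $\gamma=\varepsilon/4$ and let $\kappa$ be the largest entry of $(I-(1-\gamma)\Gamma)^{-1}\mathbf 1$. A deterministic algorithm that knows neither $\Gamma$ nor $\kappa$ finds an $\varepsilon$-fixed point with
$$O\big(md\log(\kappa/\varepsilon)\big)$$
queries. If the row sums of $\Gamma$ are at most $\Lambda$, this is $O\big(kmd\log((2+\Lambda)/\varepsilon)\big)$.

*Proof.* The Neumann series shows that $v=(I-(1-\gamma)\Gamma)^{-1}\mathbf 1$ satisfies $v\ge\mathbf 1$ and $(1-\gamma)\Gamma v\le v$. Set $w_j=\lceil2v_j/\gamma\rceil$. Then $2v/\gamma\le w\le(1+\gamma/2)\,2v/\gamma$, so
$$(1-\gamma)^2\Gamma w\le(1-\gamma)(1+\gamma/2)w\le(1-\gamma/2)w .$$
Fix $x^0\in K$. The map $g=(1-\gamma)^2f+(1-(1-\gamma)^2)x^0$ is therefore a $(1-\gamma/2)$-contraction in $\|\cdot\|_w$. It is within $\varepsilon/2$ of $f$ in $\|\cdot\|$.

Run Proposition 5 with contraction gap $\gamma/2$, residual $\varepsilon/2$ and successive guesses $W_0=\lceil2/\gamma\rceil$, $W_{s+1}=W_s^2$. Abandon a run when no scores survive. Run $s$ costs $O(md\log W_s)$ queries and succeeds once $W_s\ge\lceil2\kappa/\gamma\rceil$. Summing these geometrically increasing costs proves the first bound.

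Every eigenvalue of $I-(1-\gamma)\Gamma$ has modulus at least $\gamma$. Each cofactor has modulus at most $(1+\Lambda)^{k-1}$. Cramer's rule gives $\kappa\le k(1+\Lambda)^{k-1}\gamma^{-k}$, which proves the second bound. $\square$

## 6 Lower Bound

The extra factor of $d$ in Theorem 6 is nearly necessary.

**Theorem 8 (Nearly quadratic lower bound).** There is an absolute constant $c>0$ with the following property. Let $d$ be a sufficiently large multiple of $10$, let $\varepsilon\le d^{-5}$, and equip
$$K=\Big\{x\in[-\tfrac12,\tfrac12]^d:\sum_ix_i\le0\Big\}$$
with the maximum norm. Any randomized algorithm that finds an $\varepsilon$-fixed point of every nonexpansive $f:K\to K$ with probability at least $1/2$ makes at least
$$c\,\frac{d^2\log(1/\varepsilon)}{\log^3d}$$
queries in the worst case.

Padding with zero coordinates gives hard domains in the other dimensions. The bound also applies to strict contractions, because an $(\varepsilon/2)$-fixed point of $(1-\varepsilon)f$ is an $\varepsilon$-fixed point of $f$.

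**Hard family.** From now on, $\|\cdot\|$ is the maximum norm. Set
$$R=\lceil10\ln d\rceil,\quad L=\Big\lfloor\frac d{10R}\Big\rfloor,\quad T=\Big\lfloor\frac d{30R}\Big\rfloor,\quad H=60L,\quad E=\lfloor\log_d(1/\varepsilon)\rfloor-4,$$
$$\omega=d^{-2},\qquad \xi=\omega H^{1-E},\qquad \eta=\xi/(d+3).$$
Rescale the domain to $K=\{x\in[-H,H]^d:\sum_ix_i\le0\}$. The required residual becomes $2H\varepsilon$. This is less than $\eta$, because $H\le d$ and $\varepsilon\le d^{-E-4}$.

Let $V=\{y:\sum_iy_i=0\}$. Write $q(y)$ for the $(d/5)$-th smallest coordinate of $y$ and $Q(y)$ for the $(9d/10)$-th smallest. Both functions are 1-Lipschitz. We abbreviate $\max_{i\in J}y_i$ to $\max_Jy$, and likewise for minima.

There are $E$ independent *levels*, each with $L$ *stages*. Within a level, start from $O_0=\{1,\dots,d\}$. The *secret* of stage $t$ consists of a uniformly random $R$-subset $J_t\subset O_{t-1}$ and an independent uniform offset vector $o_t\in[0,1]^d$. Put $O_t=O_{t-1}\setminus J_t$. Since $|O_t|\ge9d/10$,
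$$\max_{O_t}y\ge Q(y). \tag{2}$$

The level's *target* $z\in V$ equals $11(L+1-t)-b$ on $J_t$ and $-b$ on $O_L$. Here $b$ is the deterministic constant that makes the sum zero. Thus $\|z\|\le11L$. Define
$$P_1=V,\qquad P_{t+1}=\{y\in P_t:\max_{J_t}y\ge\max_{O_t}y+9\},$$
$$G_t(y)=\inf_{v\in P_t}\{Q(v)+\|y-v\|\}.$$
Each $P_t$ contains $z$. The function $G_t$ is 1-Lipschitz, equals $Q$ on $P_t$, and depends only on stages before $t$.

We define threshold maps $F^e:\mathbb R^d\to\mathbb R^d$ backwards from $F^{E+1}=0$. Using the secrets of level $e$, let $F_i^e(y)$ be the minimum of the following terms, where $1\le t\le L$:
$$\begin{aligned}
A_{t,i}(y)&=\max\Big\{o_{t,i}+\max_{O_t}(y-o_t),\ \max_{J_t}y-10,\ G_t(y)-1\Big\}&&\text{if }i\in O_t,\\
B_t(y)&=\max\{q(y),\ \min_{J_t}y\}+1&&\text{if }i\in O_{t-1},\\
C_i(y)&=\max\{z_i+2,\ q(y)+1\},\\
D_i(y)&=\max\Big\{z_i+\tfrac1HF_i^{e+1}\big(H(y-z)\big),\ G_{L+1}(y)-1,\ z_i+\operatorname{dist}(y,P_{L+1})-1\Big\}.
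\end{aligned}$$
The $A$ terms select a coordinate to lower. The $B$ and $C$ terms conceal later stages. The $D$ term places the next level near $z$. Finally, with $\operatorname{clip}$ denoting projection onto $[-H,H]$, set
$$f_i(x)=\operatorname{clip}\big(\min\{x_i+\xi,F_i^1(x)\}-\xi+\eta\big). \tag{3}$$
Minima and maxima preserve the 1-Lipschitz property, so $f$ is nonexpansive.

*Proof sketch (details in Appendix A).* No coordinate rises by more than $\eta$. Near the budget boundary, some coordinate falls by at least $d\eta$, so $f$ preserves $K$.

For a query inside the budget, the constraint makes $G_s$ large unless the query is close to $P_s$. Later stages are therefore invisible until the current set $J_t$ has been detected. Each query typically exposes at most one new index, so detecting $J_t$ takes about $d/R$ queries. The residual stays at least $\eta$ throughout the $EL$ stages. $\square$

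## 7 Discussion

**The two factors of dimension.** Specifying a candidate fixed point takes $O(d\log(1/\varepsilon))$ bits. The voting argument obtains each bit with $O(d)$ queries, and Theorem 8 shows that this product is nearly optimal. For block maximum norms on product domains, the cost per bit is only $O(m)$. With bounded block size and polynomially bounded $\kappa$, the deployment count is nearly linear in the number of agents.

**Beyond norms.** Corollary 4 needs only a quasiconvex function that decreases along the update. It does not require the update to be continuous. If the norm is known only to belong to a list of $N$ norms, the family of scores grows by a factor of $N$, which the query count feels only logarithmically.

**Limitations and extensions.** Our algorithms assume exact evaluations and known block norms. Their queries are chosen using Brouwer's theorem, and we claim no polynomial running time. A factor of $\log^3d$ separates Theorems 6 and 8. The lower bound concerns nonexpansive maps in general, and we do not show that its instances satisfy the risk-level conditions of Section 3. We also leave open whether the factor $m$ in Theorem 7 is needed for Euclidean blocks.

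## Appendix A: Full Proof of Theorem 8

### Step 1: The map preserves the domain

We claim that for every $e$ and every $y\in V$, some index $i$ satisfies
$$F_i^e(y)\le y_i\qquad\text{and}\qquad y_i\ge\max_ly_l-H/2. \tag{4}$$
For $e=E+1$, take a largest coordinate. For the inductive step, we first find an index with $F_i^e(y)\le y_i$ and $y_i\ge Q(y)-1$.

Suppose $y\in P_t\setminus P_{t+1}$ for some $t\le L$. Let $i$ maximize $y-o_t$ over $O_t$. Then $y_i\ge\max_{O_t}y-1\ge Q(y)-1$ by (2). Also,
$$\max_{J_t}y<\max_{O_t}y+9\le y_i+10 .$$
Since $G_t(y)=Q(y)$, all three entries of $A_{t,i}(y)$ are at most $y_i$.

Suppose instead that $y\in P_{L+1}$. Apply (4) at level $e+1$ to $H(y-z)\in V$. For the resulting index $i$, the first entry of $D_i(y)$ is at most $y_i$, and
$$y_i-z_i\ge\max_l(y_l-z_l)-\tfrac12\ge-\tfrac12 .$$
The vector $z$ takes its minimum everywhere on $O_L$. Hence $y_i\ge\max_{O_L}y-\frac12\ge Q(y)-1$. The other two entries of $D_i(y)$ are therefore also at most $y_i$.

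Now put $M=\max_ly_l$. There are three cases.

- If $M\ge\max\{11L+2,\ q(y)+1\}$, a largest coordinate satisfies (4) through its $C$ term.
- If $M<q(y)+1$, the index found above has $y_i\ge M-2$.
- If $M<11L+2$, the zero sum gives $Q(y)\ge-M/9$. The index found above then has $M-y_i\le\frac{10}9M+1\le30L=H/2$.

This proves (4).

Let $x\in K$. By (3), $f(x)$ lies in the cube and $f_l(x)\le x_l+\eta$ for every $l$. This suffices if $\sum_lx_l\le-d\eta$.

Otherwise, $y=x+a\mathbf 1\in V$ for some $0\le a<\eta$. The index $i$ from (4) satisfies $F_i^1(x)\le x_i+2\eta$ and $x_i\ge-H/2-\eta$. Its value in (3), before clipping, is at most $x_i-d\eta$. Since $x_i-d\eta\ge-H$, we get $f_i(x)\le x_i-d\eta$. Thus $\sum_lf_l(x)\le0$.

### Step 2: Later stages are concealed

Write $z^e$ for the target of level $e$. The *level coordinates* of $x\in K$ are
$$y^1=x,\qquad y^{e+1}=H(y^e-z^e).$$
Each has nonpositive sum. Fix a level and write $y=y^e$.

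Let $v\in V$ and $r=\|y-v\|$. The numbers $y_l-v_l+r$ are nonnegative and have mean at most $r$. By Markov's inequality, at least $d/3$ indices satisfy $y_l-v_l\le r/2$. At least $d/3-d/10>d/5$ of these also satisfy $v_l\le Q(v)$. Therefore $q(y)\le Q(v)+r/2$. Taking the infimum over $v\in P_s$ gives
$$G_s(y)\ge q(y)+\tfrac12\operatorname{dist}(y,P_s). \tag{5}$$

Put $\mu=\max_{O_{t-1}}(y-o_t)$. Call $x$ *blocked at stage $(e,t)$* if this maximum is attained in $O_t$ and $\min_{J_t}y\le q(y)$.

For a blocked point,
$$\max_{J_t}y\le\mu+1\le\max_{O_t}y+1 .$$
Consequently $\operatorname{dist}(y,P_s)\ge4$ for every $s>t$, and (5) gives $G_s(y)-1\ge q(y)+1$. This has three consequences.

- We have $D_i(y)\ge C_i(y)$ for every $i$.
- We have $B_t(y)=q(y)+1$. On $O_{t-1}$, this term is no larger than $C_i$ or any term of a later stage. No later $A$ or $B$ term applies outside $O_{t-1}$.
- The second entry of $A_{t,i}(y)$ is no larger than its first.

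It follows that, at a blocked point, $F_i^e(y)$ is the minimum of the applicable $A$ and $B$ terms of stages before $t$, together with the applicable entries of this list:
$$\begin{array}{ll}
C_i(y)&\text{if }i\notin O_{t-1},\\
q(y)+1&\text{if }i\in O_{t-1},\\
\max\{o_{t,i}+\mu,\ G_t(y)-1\}&\text{if }i\in O_t .
\end{array}\tag{6}$$
For $i\notin O_{t-1}$, the value $z_i$ is determined by earlier stages. Thus only the last line uses the current secret, and no line uses a later one.

### Step 3: Blocked points have large residual

Define $\bar z^{E+1}=0$ and $\bar z^e=z^e+\bar z^{e+1}/H$. By induction,
$$\bar z^e\in V,\qquad\|\bar z^e\|\le H/4,\qquad\|\bar z^e-z^e\|\le\tfrac14 .$$

Given $x\in K$, let $j$ maximize $\bar z^1_j-x_j$. This maximum is nonnegative. Since $\bar z^{e+1}-y^{e+1}=H(\bar z^e-y^e)$, the same index is a maximizer at every level. Hence, at every level,
$$y_l-y_j\ge z_l-z_j-\tfrac12\quad\text{for all }l,\qquad y_j\le z_j+\tfrac14 .$$

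If $j\in O_t$, then $z_l-z_j\ge11$ for $l\in J_t$, so $A_{t,j}(y)\ge y_j+\frac12$. If $j\in O_{t-1}$, then $z_l\ge z_j$ for $l\in J_t$, so $B_t(y)\ge y_j+\frac12$. Also $C_j(y)\ge y_j+\frac12$.

Suppose $x$ is blocked at a stage of level $e$. Its $D$ term at that level is redundant, so $F^e_j(y^e)\ge y^e_j+\frac12$. Passing back through the first entries of the earlier $D$ terms gives
$$F_j^1(x)\ge x_j+\tfrac12H^{1-e}\ge x_j+\xi .$$
Because $x_j\le H/4$, clipping is inactive and $f_j(x)=x_j+\eta$. Every blocked point therefore has residual at least $\eta$.

### Step 4: Each stage is likely to last $T$ queries

Fix a deterministic algorithm. Treat its output as a further query, repeated forever. Order the $EL$ stages lexicographically. We construct times $1=\tau_0\le\tau_1\le\dots\le\tau_{EL}$ with these properties:

1. The first $p$ secrets determine $\tau_p$ and all answers before time $\tau_p$.
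2. Every query at a time in $[\tau_{p-1},\tau_p)$ is blocked at stage $p$.
3. Conditional on the first $p-1$ secrets, $\tau_p-\tau_{p-1}=T$ with probability at least $7/8$.

Let stage $p$ be $(e,t)$, and condition on the earlier secrets. Continue the algorithm from time $\tau_{p-1}$ for $T$ queries against the following simulator.

For a query with level coordinates $y=y^e$, its *winner* is the least index maximizing $y-o_t$ over $O_{t-1}$. The simulator computes $\widehat F_i$ by the formula of Step 2, with one change. It includes the last line of (6) exactly when $i$ has won during this continuation, including at the present query. It then substitutes $\widehat F$ for $F^e(y)$ in the earlier levels and in (3).

The simulator never uses $J_t$. Its answers depend on $o_t$ only through the winners and their offsets.

Call a simulated query *regular* if:

- **(i)** every $l\in O_{t-1}$ that has not yet won satisfies $y_l-o_{t,l}\le\mu-\omega$;
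- **(ii)** its winner is outside $J_t$;
- **(iii)** $\min_{J_t}y\le q(y)$.

Let $\tau_p$ be the time of the first irregular query, or $\tau_{p-1}+T$ if there is none.

Before $\tau_p$, each query of the continuation is blocked and all winners lie in $O_t$. By (i), every term of (6) omitted by the simulator is at least $y_i+\omega$. Therefore
$$\min\{F_i^e(y),y_i+\omega\}=\min\{\widehat F_i,y_i+\omega\}.$$
In the original coordinates, this cutoff is $x_i+\omega H^{1-e}\ge x_i+\xi$. The earlier levels combine the rescaled threshold with known quantities by minima and maxima. Truncation from above distributes over both operations, so the simulated answer equals $f(x)$. By induction on time, the real and simulated runs make the same queries through time $\tau_p$. This proves properties 1 and 2.

It remains to bound the probability of an irregular query in the full simulation.

*Condition (i).* Fix $l\in O_{t-1}$ and all offsets except $o_{t,l}$. Run a second simulation in which $l$ is excluded from the maximum defining the winner. Its queries $\tilde y$ and maxima $\tilde\mu$ do not depend on $o_{t,l}$. The two simulations agree until $l$ first wins.

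Thus $l$ can violate (i) only if $o_{t,l}$ belongs to one of the $T$ intervals $[\tilde y_l-\tilde\mu,\ \tilde y_l-\tilde\mu+\omega)$. Summing over $l$, the failure probability is at most $dT\omega\le1/30$.

*Condition (ii).* There are at most $T$ winners, and they are independent of $J_t$. The failure probability is at most $TR/(0.9d)\le1/27$.

*Condition (iii).* The queries are also independent of $J_t$. For each query, at least $d/5-d/10=d/10$ indices of $O_{t-1}$ satisfy $y_l\le q(y)$. A uniform $R$-subset misses them with probability at most $0.9^R\le1/d$. The total failure probability is at most $T/d\le1/30$.

The three bounds sum to less than $1/8$, which proves property 3.

### Step 5: Combining the stages

The expected number of stages lasting fewer than $T$ queries is at most $EL/8$. By Markov's inequality, with probability at least $3/4$ there are fewer than $EL/2$ such stages. On this event, $\tau_{EL}>1+ELT/2$.

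By Step 3, every query before $\tau_{EL}$ has residual at least $\eta>2H\varepsilon$. A deterministic algorithm making at most $ELT/2$ queries therefore succeeds with probability at most $1/4$ over the hard family. Conditioning on its coins gives the same bound for a randomized algorithm, so it fails with probability at least $3/4$ on some member of the family.

Finally, $\varepsilon\le d^{-5}$ gives $E\ge\frac16\log_d(1/\varepsilon)$, while $L,T=\Theta(d/\log d)$. Hence
$$\frac{ELT}{2}=\Omega\!\left(\frac{d^2\log(1/\varepsilon)}{\log^3d}\right).\qquad\square$$
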